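\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Who Ranks Above Whom?\\ Minimax Regret for Learning Assortative Matching Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the two sides of a market are complements, a planner should rank each side and pair equal ranks. We determine how well she can do when the rankings must be learned from $N$ randomly formed matches. Costs are bounded, and we impose no smoothness on the cost function and no restriction on the distribution of characteristics. Even with known rankings, the welfare of sorting a large market cannot be estimated faster than $N^{-1/3}$. We show that the optimal matching can nevertheless be learned at a nearly parametric rate. If the rankings are unknown linear indices of $d\ge2$ characteristics, minimax regret in a market of $n$ pairs is of exact order $\sqrt{d/N}\,\log\min\{n,N/d\}$. More generally, we classify all nontrivial classes of rankings: in large markets, and up to a logarithm, minimax regret is $N^{-1/2}$, $N^{-1/3}$ or a constant, according to which of two VC dimensions is finite. The policy that attains these rates estimates neither the cost function nor welfare. It solves a zero-sum game between candidate rankings, whose payoffs come from a new stability inequality for Monge matrices.
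\end{abstract}

\section{Introduction}

An employment agency may have good reason to believe that its most effective caseworkers should serve the job seekers who respond most to counseling. If so, \citet{becker} tells it what to do: rank both sides and match them in order. This advice leaves open how a job seeker's age, schooling and work history combine into responsiveness, and what makes a caseworker effective. Schools assigning teachers and hospitals assigning doctors face the same difficulty. The rankings have to be learned from the outcomes of past matches.

\citet{hk} pose the general problem of learning a matching policy. They estimate the match cost from $N$ observations and solve an entropy regularized transport problem for a new market of $n$ pairs. Their regret bound covers any bounded cost. When the cost is estimated at a polynomial rate, it is of order $\log n/\log N$. They leave lower bounds open. For binary treatments, by contrast, minimax regret is known to be of order $\sqrt{v/N}$, where $v$ is the VC dimension of the class of rules, without any smoothness or distributional assumption \citep{kt}. Is there a comparable theory for matching?

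There is a reason to expect that there is not. A binary treatment rule agrees with the experimental assignment for a fixed fraction of the sample, so its welfare is a sample mean. An assortative matching of a large market concentrates on a thin set of pairs, which random matching almost never visits. We confirm below that its welfare cannot be estimated faster than $N^{-1/3}$. An argument that bounds regret by the error of a welfare estimate must stop there.

This paper shows that such a theory exists in Becker's model. We assume that the cost exhibits complementarity with respect to some unknown pair of rankings in a given class, and we measure regret against the best of all $n!$ assignments. We obtain three results.

First, we construct a policy with expected regret at most
\begin{equation}\label{eq:rate}
C\sqrt{\frac vN}\;\log\min\Big\{n,\frac Nv\Big\},
\end{equation}
where $v$ is the VC dimension of the pairwise comparisons that the rankings make and $C$ is universal. If complementarity fails, the bound increases only by a multiple of the uniform distance from the cost function to the model.

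Second, (\ref{eq:rate}) is the exact minimax rate for linear indices, jointly in the sample size, the market size and the dimension.

Third, we determine the large-market rate, up to a logarithm, for every class of rankings. Only three rates occur. The rate is $N^{-1/2}$ if the comparisons have finite VC dimension. It is $N^{-1/3}$ if they do not but the threshold rules generated by the rankings do. Otherwise regret does not vanish. The middle case has no counterpart in binary treatment choice, and it includes a class as simple as the single-peaked rankings of one characteristic.

The main idea is that comparing two candidate rankings does not require an unbiased estimate of their welfare difference. It suffices to have a statistic whose mean exceeds the regret of the second candidate when the first is correct, and whose negative does the same with the roles exchanged. We prove that such a statistic exists with variance of order $\log n/N$ given the characteristics. The planner plays a zero-sum game with these statistics as payoffs and draws her rankings from its equilibrium.

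\subsection{Related literature}

We follow the minimax regret approach to treatment choice of \citet{manski}, \citet{kt} and \citet{aw}, in the matching framework of \citet{hk}. The survey of \citet{opocher} notes the absence of a lower bound in that framework. \citet{bhattacharya} treats discrete characteristics, \citet{tang} treat finite markets with a low-rank payoff matrix, and \citet{chenyou} bound regret within a class of score-based assignment rules. The closest model is that of \citet{gir}, who estimate the output of assortative reallocations by kernel methods under smoothness conditions. We are not aware of an earlier nearly parametric regret bound for unknown rankings and an unrestricted complementary cost, or of a classification of the attainable rates.

A finite array with complementarity is a Monge matrix. \citet{hmrr} obtain minimax rates, up to logarithms, for estimating such a matrix in mean square when its rows and columns are permuted. Mean square accuracy does not by itself give useful control of regret, because an assignment uses only $n$ of the $n^2$ entries. \citet{luoyang} bound the regret of sorting by the uniform distance to the Monge matrices and by the local violations of the Monge property. Proposition \ref{prop:stability} below bounds it by an average distance between two differently ordered Monge matrices.

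Several of our tools are borrowed. The expansion of a supermodular function into quadrants is classical \citep{tchen}. VC classes of pairwise comparisons appear in the ranking problem of \citet{clv}. Linear procedures for convex models are obtained by duality in \citet{donoho} and \citet{gjn}. The equilibrium of a skew-symmetric comparison game is the maximal lottery of \citet{fishburn}, called a von Neumann winner by \citet{dudik}.

\section{Framework}

\subsection{Training data and the assignment problem}

Job seekers have characteristics in $\cX$ with distribution $\mu$, and caseworkers have characteristics in $\cW$ with distribution $\nu$. A match between $x$ and $w$ generates a random cost $Y$ with mean $c(x,w)$. A population $P$ consists of $\mu$, $\nu$ and the conditional distribution of $Y$. The planner knows none of them.

\begin{Assumption}\label{as:data}
Costs satisfy $0\le Y\le1$. The training data are $N$ independent copies of $(Y,X,W)$ with $(X,W)\sim\mu\otimes\nu$.\footnote{If training matches have a known density $q\ge\kappa>0$ with respect to $\mu\otimes\nu$, retaining each one with probability $\kappa/q(X,W)$ gives a sample of this form with expected size $\kappa N$.}
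\end{Assumption}

We maintain this assumption throughout. The planner then faces a new market of $n\ge2$ job seekers and $n$ caseworkers, drawn independently from $\mu$ and $\nu$, with empirical distributions $\mu_n$ and $\nu_n$. A matching is a nonnegative $n\times n$ matrix $\pi$ with row and column sums $1/n$, or equivalently a lottery over assignments. Its average cost is $\pi(c)=\sum_{ij}\pi_{ij}c(X_i,W_j)$. A policy $\hat\pi$ chooses a matching as a function of the training data and the market. Its regret is
\[
Re(\hat\pi)=\hat\pi(c)-\min_\pi\pi(c).
\]

\subsection{Complementarity with unknown rankings}

A \emph{ranking} is a strict total order $\prec$. A \emph{lower set} contains everything ranked below any of its members, and an \emph{upper set} is the complement of a lower set. Let $\Theta_X$ and $\Theta_W$ be nonempty classes of rankings of $\cX$ and $\cW$, and let $\Theta=\Theta_X\times\Theta_W$. For $\theta\in\Theta$, let $\cC_\theta$ be the convex cone of real functions satisfying
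\begin{equation}\label{eq:monge}
c(x,w)+c(x',w')\le c(x,w')+c(x',w)\quad\text{whenever }x\prec x'\text{ and }w\prec w'\text{ under }\theta.
\end{equation}
Let $\pi^\theta$ be the matching that pairs equal ranks under $\theta$. It is optimal in every market when $c\in\cC_\theta$. Every individual carries an independent uniform lottery number, which all rankings use to order individuals with identical characteristics.\footnote{Functions, rankings and lower sets are assumed measurable, and we make the usual measurability conventions for suprema and selections.}

The leading example is
\begin{equation}\label{eq:index}
c(x,w)=a_X(x)+a_W(w)-g(\beta_X^\top x,\beta_W^\top w),
\end{equation}
with unknown coefficients, arbitrary functions $a_X$ and $a_W$, and an arbitrary supermodular function $g$. The corresponding \emph{linear rankings} order vectors by a linear index and break ties lexicographically.

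Two numbers describe the complexity of $\Theta$. For each, we take the larger of its values on the two sides.
\begin{itemize}
\item The \emph{comparison dimension} $v_c$ is the VC dimension of the sets of pairs $\{(x,x'):x\prec x'\}$ as $\prec$ ranges over the class.
\item The \emph{threshold dimension} $v_t$ is the VC dimension of the collection of all lower sets of all rankings in the class.
\end{itemize}
By Sauer's lemma the lower sets cut out at most $(k+1)(k^2+1)^{v_c}$ subsets of $k$ points, so $v_c<\infty$ implies $v_t<\infty$. Our object is the minimax regret
\[
R_{N,n}(\Theta)=\inf_{\hat\pi}\ \sup_{P:\ c\in\bigcup_{\theta\in\Theta}\cC_\theta}E_P[Re(\hat\pi)],
\]
where the expectation is over the training data and the market. The letter $C$ denotes a positive universal constant that may change between occurrences. We write $\wedge$ and $\vee$ for minimum and maximum.

\section{Estimation and implementation of the matching policy}

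The first result explains why we do not work with estimates of welfare. All proofs are in Appendix \ref{app}.

\begin{Proposition}\label{prop:value}
Let $\cX=\cW=\mathbb R$, let $\theta$ be the natural order on both sides, and let $n\ge18N^{2/3}$. Every estimator $\hat\Psi$ of $\Psi(P)=E_P[\pi^\theta(c)]$ based on the training data satisfies
\[
\sup_{P:\ c\in\cC_\theta}E_P|\hat\Psi-\Psi(P)|\ge N^{-1/3}/48 .
\]
\end{Proposition}

\subsection{The cost of using the wrong rankings}

Fix a market $M$ with $b\ge2$ individuals on each side and empirical distributions $\mu_M$ and $\nu_M$. Within $M$, we use $\cC_\theta$ to denote the cone of all $b\times b$ matrices satisfying (\ref{eq:monge}). Label the individuals by their ranks under $\theta$, and let $A_s$ and $B_t$ be the lowest $s$ job seekers and the lowest $t$ caseworkers. Telescoping gives
\begin{equation}\label{eq:expansion}
c_{ij}=c_{ib}+c_{bj}-c_{bb}-\sum_{s,t=1}^{b-1}m_{st}\one\{i\in A_s,\ j\in B_t\},
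\end{equation}
where $m_{st}=c_{s,t+1}+c_{s+1,t}-c_{st}-c_{s+1,t+1}$. A matrix belongs to $\cC_\theta$ exactly when all $m_{st}\ge0$. The additive terms have the same average under every matching, and $\pi^\theta$ maximizes the mass of every $A_s\times B_t$. Hence, for $c\in\cC_\theta$,
\begin{equation}\label{eq:regret}
Re(\pi)=\sum_{s,t}m_{st}\big[\mu_M(A_s)\wedge\nu_M(B_t)-\pi(A_s\times B_t)\big].
\end{equation}

Now let $\theta'$ be another pair of rankings. The regret of $\pi^{\theta'}$ is awkward to analyze, since replacing one individual can change everyone's partner. We use a more stable upper bound. Define
\begin{multline}\label{eq:ell}
\ell_M(A,B;\theta')=\mu_M(A)\wedge\nu_M(B)\\-\max_{A',B'}\big\{\mu_M(A\cap A')+\nu_M(B\cap B')-\mu_M(A')\vee\nu_M(B')\big\},
\end{multline}
where $A'$ and $B'$ are either both lower sets or both upper sets of $\theta'$. Let
\[
L_M(c,\theta,\theta')=\sum_{s,t}m_{st}\,\ell_M(A_s,B_t;\theta'),
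\]
which is linear in $c$.

\begin{Lemma}\label{lem:L}
Let $c\in\cC_\theta$.
\begin{enumerate}
\item[(a)] In every market $M$, $Re(\pi^{\theta'})\le L_M(c,\theta,\theta')$.
\item[(b)] For any two markets $M$ and $\tilde M$, of possibly different sizes,
\[
|L_M(c,\theta,\theta')-L_{\tilde M}(c,\theta,\theta')|\le12\|c\|_\infty\big(\|\mu_M-\mu_{\tilde M}\|+\|\nu_M-\nu_{\tilde M}\|\big),
\]
where $\|\cdot\|$ is the supremum over the intersections of a lower set of $\theta$ with a lower or upper set of $\theta'$.
\end{enumerate}
\end{Lemma}

Each individual has four ranks, counted from the bottom and from the top under $\theta$ and under $\theta'$. Call the smallest of them the individual's \emph{depth}. Let $D_{ij}$ be the larger of the depths of job seeker $i$ and caseworker $j$. At most $16r^2$ pairs have $D_{ij}\le r$, so for every nonnegative nonincreasing function $f$,
\begin{equation}\label{eq:count}
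\sum_{i,j}f(D_{ij})\le32\sum_{r=1}^b rf(r).
\end{equation}
The following inequality is the basis of our upper bounds.

\begin{Proposition}\label{prop:stability}
For all $b\times b$ matrices $c\in\cC_\theta$ and $c'\in\cC_{\theta'}$,
\[
L_M(c,\theta,\theta')\le\frac{32}{b}\sum_{i,j}\frac{|c_{ij}-c'_{ij}|}{D_{ij}}\le C\sqrt{\log b}\;\|c-c'\|_{L^2(\mu_M\otimes\nu_M)}.
\]
\end{Proposition}

The proposition has a direct consequence for a planner who already holds an estimate $\hat c$ of a complementary cost. Suppose she projects $\hat c$ onto $\bigcup_\theta\cC_\theta$ by least squares within her market and sorts by the fitted rankings. The projection at most doubles the error, so her regret is at most $C\sqrt{\log n}\,\|\hat c-c\|_{L^2(\mu_n\otimes\nu_n)}$. For unrestricted costs the corresponding factor is of order $\sqrt n$, as one sees by taking $\hat c=1$ and letting $1-c$ be an unknown permutation matrix.

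This bound still inherits the error of $\hat c$. In (\ref{eq:index}) that error need not even vanish uniformly, since $a_X$ is arbitrary. The dual form of the proposition avoids the problem.

\begin{Lemma}\label{lem:weights}
There are matrices $\phi^{\theta\theta'}=-\phi^{\theta'\theta}$, depending only on how $\theta$ and $\theta'$ rank the individuals in $M$, such that $|\phi^{\theta\theta'}_{ij}|\le64/D_{ij}$ and
\begin{equation}\label{eq:weights}
\frac1b\sum_{i,j}\phi_{ij}^{\theta\theta'}c_{ij}\ge L_M(c,\theta,\theta')\quad\text{for all }c\in\cC_\theta .
\end{equation}
\end{Lemma}

By (\ref{eq:expansion}), condition (\ref{eq:weights}) says that $\phi^{\theta\theta'}$ has zero row and column sums and that its sum over each $A_s\times B_t$ is at most $-b\,\ell_M(A_s,B_t;\theta')$. The weights for a pair $\{\theta,\theta'\}$ can therefore be found by a linear program with $O(b^2)$ variables and constraints.

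\subsection{Learning a matching policy: a game between rankings}

Let $v\ge v_c\vee1$ and $N\ge2v$. Set
\[
\delta=\sqrt{v/N},\qquad b=n\wedge\lfloor N/v\rfloor,\qquad H=\lfloor N/b\rfloor .
\]
The policy $\hat\pi^G$ is defined in four steps.
\begin{enumerate}
\item Divide the first $Hb$ training observations into $H$ blocks of size $b$. Relabel the caseworkers in each block uniformly at random. Block $h$ is then a market $M_h$ in which job seeker $i$ was matched with caseworker $\tau_h(i)$ at cost $Y_{hi}$.
\item For each block and each $\theta,\theta'\in\Theta$, take the weights of Lemma \ref{lem:weights} and set to zero those with $D_{ij}<\delta b$. Call the result $\tilde\phi^{\theta\theta'}_h$, and compute
\[
T(\theta,\theta')=\frac1H\sum_{h=1}^H\sum_{i=1}^bY_{hi}\,\tilde\phi_h^{\theta\theta'}(i,\tau_h(i)).
\]
\item Find a finitely supported distribution $\hat p$ on $\Theta$ such that
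\begin{equation}\label{eq:game}
\sum_{\theta'}\hat p(\theta')\,T(\theta,\theta')\le0\quad\text{for all }\theta\in\Theta.
\end{equation}
\item Draw $\theta'$ from $\hat p$ and sort the new market by it. That is, $\hat\pi^G=\sum_{\theta'}\hat p(\theta')\pi^{\theta'}$.
\end{enumerate}
To see that step 3 is feasible, keep one representative for each of the finitely many ways in which $\Theta$ ranks the blocks. On these representatives $T$ is a skew-symmetric matrix. The associated zero-sum game has value zero, and an equilibrium strategy satisfies (\ref{eq:game}).

One can read $T(\theta,\theta')$ as evidence that $\theta'$ has high regret if $\theta$ is correct. When neither candidate is correct, the statistic need not mean anything. This does no harm, because the analysis uses (\ref{eq:game}) only at the correct $\theta$.

\section{Performance guarantees and lower bounds}

Our first theorem holds for every bounded cost function, complementary or not.

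\begin{Theorem}\label{thm:upper}
Let $v\ge v_c\vee1$, $N\ge2v$ and $n\ge2$. For every population $P$,
\[
E_P[Re(\hat\pi^G)]\le C\sqrt{\frac vN}\,\log\Big(n\wedge\frac Nv\Big)+C\inf_{\theta\in\Theta}\ \inf_{c_0\in\cC_\theta}\|c-c_0\|_\infty .
\]
\end{Theorem}

Under complementarity the second term is zero, and regret converges at a nearly parametric rate uniformly in the size of the market. In view of Proposition \ref{prop:value}, the planner can come much closer to optimal welfare than she can come to knowing its value.

The next theorem shows that the first term cannot be improved.

\begin{Theorem}\label{thm:linear}
Let $\Theta$ consist of the linear rankings of $\mathbb R^{d_x}$ and $\mathbb R^{d_w}$, and let $d=d_x\vee d_w\ge2$. There is a universal constant $C$ such that, whenever $n\wedge(N/d)\ge C$,
\[
\frac1C\sqrt{\frac dN}\,\log\Big(n\wedge\frac Nd\Big)\le R_{N,n}(\Theta)\le C\sqrt{\frac dN}\,\log\Big(n\wedge\frac Nd\Big).
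\]
The lower bound holds even if $\mu$, $\nu$ and the ranking of the lower-dimensional side are known.
\end{Theorem}

The logarithm reflects the gains from pairing rare individuals at the ends of the rankings. One factor of its square root is the price of locating those individuals. The other arises because the gains can be spread over many scales of rarity.

Our last theorem covers all classes of rankings. We exclude only finite type spaces and the case of a single known pair of rankings.

\begin{Theorem}\label{thm:tri}
Let $\cX$ and $\cW$ be infinite and let $\Theta$ have at least two elements. For all $N\ge2$ and $n\ge8N^{2/3}$:
\begin{enumerate}
\item[(i)] if $v_c<\infty$, then $\ N^{-1/2}/64\le R_{N,n}(\Theta)\le C(v_c/N)^{1/2}\log N$;
\item[(ii)] if $v_c=\infty$ and $v_t<\infty$, then $\ N^{-1/3}/91\le R_{N,n}(\Theta)\le C(v_t/N)^{1/3}\log N$;
\item[(iii)] if $v_t=\infty$, then $\ R_{N,n}(\Theta)\ge1/8$.
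\end{enumerate}
The upper bounds hold for every $n\ge2$.
\end{Theorem}

In case (ii) the upper bound is attained by applying $\hat\pi^G$ to a class of coarsened rankings. The lower bound rests on a combinatorial fact: every class in case (ii) contains arbitrarily many pairs, located at successive levels of the ranking, whose internal orders can be chosen independently. A binary treatment rule has to locate one threshold, whereas a matching has to locate all of them. A finite comparison dimension is what ties the thresholds together.

\section{Examples}

\paragraph{Parametric indices.} Linear rankings of $\mathbb R^d$ have $v_c\le d$. Indeed, on a finite set, lexicographic tie-breaking is reproduced by a small perturbation of the coefficients, and the comparisons are then homogeneous halfspaces in $x'-x$. Model (\ref{eq:index}) is thus in case (i), even when $g$ is discontinuous.

\paragraph{Single-peaked rankings.} Suppose that caseworkers are ranked by a known score, and that a job seeker's responsiveness first rises and then falls with age. The upper sets are intervals, so $v_t=2$. Measure age from a candidate peak. Rankings by $-|x|$ can break the ties within $\{-1,1\},\dots,\{-k,k\}$ in all $2^k$ ways, so $v_c=\infty$. An age interval for a binary program can be learned with regret $N^{-1/2}$ \citep{kt}, but the matching rate is $N^{-1/3}$ up to a logarithm.

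\paragraph{Monotone rankings.} Suppose only that responsiveness increases in each of two continuous characteristics. The lower sets shatter any finite set of points on a downward sloping line. This is case (iii), and no distribution-free guarantee is possible.

\section{Conclusion}

Under complementarity, the difficulty of learning a matching policy is determined by the combinatorics of the candidate rankings. For the usual parametric indices it exceeds that of binary treatment choice by one logarithm, even though the welfare of a matching is much harder to estimate.

Three questions remain open. For linear indices our game has polynomially many strategies when the dimension is fixed, but their number grows exponentially with the dimension, and we do not know an efficient implementation. In case (ii) we have not determined the logarithmic factor or the exact dependence on $n$ in small markets. Finally, our model has one latent index on each side. Costs that require sorting along several dimensions enter only through the approximation term of Theorem \ref{thm:upper}.

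\section*{Appendix}
\appendix

\section{Proofs}\label{app}

The lower bounds use Bernoulli outcomes and two elementary facts. The Kullback--Leibler divergence between Bernoulli distributions with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. Also, if $\mu(A)=\nu(B)=p$, then
\begin{equation}\label{eq:min}
E[\mu_n(A)\wedge\nu_n(B)]=p-\tfrac12E|\mu_n(A)-\nu_n(B)|\ge p-\sqrt{\frac{p(1-p)}{2n}} .
\end{equation}

\subsection{Proposition \ref{prop:value}}
\begin{proof}
Let $K=\lceil2N^{1/3}\rceil\le3N^{1/3}$, and let $\mu$ and $\nu$ be uniform on $\{1,\dots,K\}$. With both arguments truncated to $[1,K]$, put
\[
c_0(x,w)=\frac14+\frac{|x-w|}{2K},\qquad c_1(x,w)=\frac14+\frac{|x-w|\vee1}{2K}.
\]
Convex functions of $x-w$ satisfy (\ref{eq:monge}), and truncation preserves this property. Both costs lie in $[1/4,3/4]$, and on the support $c_1-c_0=\one\{x=w\}/(2K)$.

The mass that $\pi^\theta$ puts on $\{x\ne w\}$ is at most $\sum_{k<K}|\mu_n(x\le k)-\nu_n(w\le k)|$. This has expectation at most $K/\sqrt{2n}\le1/2$, so the two values of $\Psi$ differ by at least $1/(4K)$. The divergence between the two distributions of the training data is at most $(16/3)N/(4K^3)\le1/6$. By Pinsker's inequality their total variation distance is below $1/2$. The two risks therefore sum to at least $1/(8K)$, and the larger is at least $N^{-1/3}/48$.
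\end{proof}

\subsection{Lemma \ref{lem:L}}
\begin{proof}
(a) Under $\pi^{\theta'}$, the events $\{i\in A'\}$ and $\{j\in B'\}$ in (\ref{eq:ell}) are nested. Their union has probability $\mu_M(A')\vee\nu_M(B')$. By inclusion--exclusion,
\[
\pi^{\theta'}(A\times B)\ge\mu_M(A\cap A')+\nu_M(B\cap B')-\mu_M(A')\vee\nu_M(B').
\]
Together with (\ref{eq:regret}) this proves (a). It also shows that $\ell_M\ge0$. Taking $A'$ and $B'$ both empty or both full gives
\begin{equation}\label{eq:ellbound}
0\le\ell_M(A,B;\theta')\le\min\{\mu_M(A),\ \nu_M(B),\ 1-\mu_M(A),\ 1-\nu_M(B)\}.
\end{equation}

(b) Form the coefficients $m_{st}$ and the sets $A_s,B_t$ for the pooled individuals of $M$ and $\tilde M$. This does not require sides of equal size, and $\sum m_{st}\le4\|c\|_\infty$ by telescoping. Each coefficient for $M$ is the sum of the pooled coefficients whose sets cut $M$ at the same places. Pooled sets that contain all or none of a side of $M$ have $\ell_M=0$ by (\ref{eq:ellbound}). Thus $L_M=\sum m_{st}\ell_M(A_s,B_t;\theta')$ with the pooled coefficients, and likewise for $\tilde M$. Finally, (\ref{eq:ell}) shows that
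\[
|\ell_M(A_s,B_t;\theta')-\ell_{\tilde M}(A_s,B_t;\theta')|\le3\big(\|\mu_M-\mu_{\tilde M}\|+\|\nu_M-\nu_{\tilde M}\|\big).\qedhere
\]
\end{proof}

\subsection{Proposition \ref{prop:stability}}
\begin{proof}
The second inequality follows from Cauchy--Schwarz and (\ref{eq:count}) with $f(r)=r^{-2}$. To prove the first, label individuals by their ranks under $\theta$ and write $\lambda_{st}=b\,\ell_M(A_s,B_t;\theta')$. For each $k\in\{1,2,4,\dots\}$ with $k\le b/2$, let
\[
S_k=\{(s,t):k\le\min(s,t,b-s,b-t)<2k\}.
\]
These sets partition $\{1,\dots,b-1\}^2$. Let $I_k$ and $J_k$ be the job seekers and caseworkers of depth at most $2k$, and let $E_k=\sum_{i\in I_k,j\in J_k}|c_{ij}-c'_{ij}|$. We show that
\begin{equation}\label{eq:scale}
\sum_{(s,t)\in S_k}m_{st}\lambda_{st}\le8E_k/k .
\end{equation}
Entry $(i,j)$ appears in $E_k$ only if $k\ge D_{ij}/2$, and the sum of $8/k$ over these powers of two is at most $32/D_{ij}$. Summing (\ref{eq:scale}) therefore proves the proposition.

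Fix $k$. On either side, call the $k$ disjoint pairs $(j,b+1-j)$, $j\le k$, the \emph{extreme pairs}. Call such a pair \emph{concordant} if $\theta'$ also ranks $j$ below $b+1-j$. Reversing both rankings in $\theta'$ leaves $\cC_{\theta'}$, $\ell_M$ and the depths unchanged. We may thus assume that at least $k/2$ extreme pairs of caseworkers are concordant.

Define
\[
e_X(s)=\min_{A'}|(A_s\triangle A')\cap I_k|,\qquad e_W(t)=\min_{B'}|(B_t\triangle B')\cap J_k|,
\]
where the minima are over lower sets of $\theta'$. Call $(i,i')\in I_k^2$ an \emph{$s$-inversion} if $i\le s<i'$ and $\theta'$ ranks $i'$ below $i$. Every lower set of $\theta'$ disagrees with $A_s$ on at least one member of an $s$-inversion. Hence $e_X(s)$ is at least the size of any collection of disjoint $s$-inversions, and similarly for $e_W(t)$.

\emph{Step 1.} We claim that, for $(s,t)\in S_k$,
\begin{equation}\label{eq:step1}
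\lambda_{st}<2k\qquad\text{and}\qquad\lambda_{st}\le e_X(s)+e_W(t).
\end{equation}
The first bound follows from (\ref{eq:ellbound}). For the second, suppose first that $r=s\wedge t<2k$. Let $A'$ and $B'$ be the lowest $r$ individuals on each side under $\theta'$. Then (\ref{eq:ell}) gives
\[
\lambda_{st}\le|A'\setminus A_s|+|B'\setminus B_t|.
\]
Since $|A_r\setminus A'|=|A'\setminus A_r|\ge|A'\setminus A_s|$, each member of $A'\setminus A_s$ can be paired with a different member of $A_r\setminus A'$. Both $A_r$ and $A'$ lie in $I_k$, so these pairs are disjoint $s$-inversions. Thus $|A'\setminus A_s|\le e_X(s)$, and likewise $|B'\setminus B_t|\le e_W(t)$.

Otherwise $(b-s)\wedge(b-t)<2k$. Replacing all four sets in (\ref{eq:ell}) by their complements shows that $\ell_M(A^c,B^c;\theta')=\ell_M(A,B;\theta')$. Reversing all four rankings turns $A_s^c$ and $B_t^c$ into lower sets with the same values of $e_X$ and $e_W$, and so reduces this case to the first.

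\emph{Step 2.} Let $(j,\bar j)$, with $\bar j=b+1-j$, be a concordant extreme pair of caseworkers. Put $f_i=c_{ij}-c_{i\bar j}$ and $f'_i=c'_{ij}-c'_{i\bar j}$. Then $f$ is nondecreasing under $\theta$, with
\[
f_{s+1}-f_s=\sum_{t=j}^{b-j}m_{st}\ge\sum_{t=k}^{b-k}m_{st}.
\]
By concordance, $f'$ is nondecreasing under $\theta'$. For $y\in[f_s,f_{s+1})$, the set $\{f\le y\}$ is $A_s$, and $\{f'\le y\}$ is a lower set of $\theta'$. Hence
\[
\sum_{i\in I_k}|f_i-f'_i|=\int\big|(\{f\le y\}\triangle\{f'\le y\})\cap I_k\big|\,dy\ge\sum_{(s,t)\in S_k}m_{st}e_X(s).
\]
The left side is at most the contribution of columns $j$ and $\bar j$ to $E_k$. Summing over the concordant pairs gives
\begin{equation}\label{eq:step2}
\sum_{(s,t)\in S_k}m_{st}e_X(s)\le2E_k/k .
\end{equation}

\emph{Step 3.} Suppose that at least $k/2$ extreme pairs of job seekers are concordant. Then Step 2 with the sides exchanged gives (\ref{eq:step2}) for $e_W(t)$, and (\ref{eq:scale}) follows from the second bound in (\ref{eq:step1}).

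If not, more than $k/2$ extreme pairs of job seekers are $s$-inversions for every $s\in[k,b-k]$. By the first bound in (\ref{eq:step1}), $\lambda_{st}<2k<4e_X(s)$ on $S_k$. Then (\ref{eq:scale}) follows from (\ref{eq:step2}) alone.
\end{proof}

\subsection{Lemma \ref{lem:weights}}
\begin{proof}
Let $\Phi$ be the box $\{\phi:|\phi_{ij}|\le64/D_{ij}\}$, which is symmetric in $\theta$ and $\theta'$. For $(c,c')\in\cC_\theta\times\cC_{\theta'}$, put
\[
F(\phi;c,c')=\frac1b\sum_{i,j}\phi_{ij}(c_{ij}-c'_{ij})-L_M(c,\theta,\theta')-L_M(c',\theta',\theta).
\]
Applying Proposition \ref{prop:stability} in both directions gives $\max_{\phi\in\Phi}F\ge0$ for every $(c,c')$. The function $F$ is affine in $\phi$ and linear in $(c,c')$, both domains are convex, and $\Phi$ is compact. By the minimax theorem, some $\psi^{\theta\theta'}\in\Phi$ satisfies $F\ge0$ for all $(c,c')$. Fix one such matrix for each configuration of ranks.

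Setting $c'=0$ shows that $\psi^{\theta\theta'}$ satisfies (\ref{eq:weights}). Setting $c=0$ and exchanging $\theta$ with $\theta'$ shows that $-\psi^{\theta'\theta}$ does too. Take $\phi^{\theta\theta'}=(\psi^{\theta\theta'}-\psi^{\theta'\theta})/2$.
\end{proof}

\subsection{Theorem \ref{thm:upper}}

Besides standard empirical process inequalities \citep{vw}, we use two published results.
\begin{itemize}
\item \citet{haussler}: for a probability measure on a finite set and $0<\varepsilon\le1$, a class of subsets with VC dimension at most $v$ has an $\varepsilon$-net in $L^1$ of size at most $e(v+1)(2e/\varepsilon)^v$.
\item \citet{cll}: for a nonnegative $b\times b$ matrix $F$ and a uniform permutation $\tau$,
\begin{equation}\label{eq:cll}
E\prod_{i}F_{i\tau(i)}\le\prod_i\Big(\frac1b\sum_jF_{ij}^2\Big)^{1/2}.
\end{equation}
\end{itemize}
Note that $b\ge2$ and $Hb\ge N/2$.

\begin{Lemma}\label{lem:max}
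Fix $H$ groups, each with at most $2b$ individuals on each side. Let $\xi_1,\dots,\xi_H$ be independent mean-zero processes on $\Theta$, where $\xi_h(\theta')$ depends on $\theta'$ only through its rankings of group $h$. Suppose that, for a universal constant $C_0$,
\[
|\xi_h(\theta')|\le C_0b,\qquad Ee^{\lambda\xi_h(\theta')}\le\exp\Big(\frac{C_0\lambda^2\log b}{b}\Big)\quad\text{for }|\lambda|\le\frac{\delta b}{C_0}.
\]
Then $\bar\xi=H^{-1}\sum_h\xi_h$ satisfies $E\sup_{\theta'}|\bar\xi(\theta')|\le C\delta\log b$.
\end{Lemma}

\begin{proof}
Let $\rho(\theta',\theta'')$ be the fraction of groups that $\theta'$ and $\theta''$ rank differently. Each side has at most $4Hb^2$ ordered within-group pairs. Apply Haussler's bound with radius $\varepsilon/(8b^2)$ to the uniform distribution on these pairs, separately for each side. This gives an $\varepsilon$-net of $(\Theta,\rho)$ whose size has logarithm at most $Cv\log(b/\varepsilon)$.

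Take such a net $\mathcal N$ with $\varepsilon=b^{-3}$. With $\lambda=\delta b/C_0$, the exponential moment bound yields
\[
E\max_{\mathcal N}|\bar\xi|\le\frac{\log(2|\mathcal N|)}{\lambda H}+\frac{C_0\lambda\log b}{b}\le\frac{Cv\log b}{\delta N}+\delta\log b\le C\delta\log b.
\]
By Hoeffding's inequality, $\bar\xi$ has sub-Gaussian increments for the pseudometric $Cb\sqrt{\rho/H}$. Dudley's entropy bound then gives
\[
E\sup_{\rho(\theta',\theta'')\le b^{-3}}|\bar\xi(\theta')-\bar\xi(\theta'')|\le\frac{Cb}{\sqrt H}\int_0^{b^{-3/2}}\sqrt{v\log(b/y^2)}\,dy\le C\sqrt{\frac{v\log b}{Hb}},
\]
which is also at most $C\delta\log b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $\theta\in\Theta$ and $c_0\in\cC_\theta$, and let $\Delta=\|c-c_0\|_\infty$. Since regret is at most one, we may assume $\Delta\le1$, so that $\|c_0\|_\infty\le2$. Write $L_M(\theta')=L_M(c_0,\theta,\theta')$ and define
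\begin{gather*}
\bar L(\theta')=\frac1H\sum_hL_{M_h}(\theta'),\qquad\Lambda(\theta')=E\bar L(\theta'),\\
\bar T(\theta')=E[T(\theta,\theta')\mid M_1,\dots,M_H].
\end{gather*}

\emph{Step 1: the new market.} Fix $\theta'$ and let $M$ be the new market. By Lemma \ref{lem:L}(a), the regret of $\pi^{\theta'}$ under $c$ is at most $L_M(\theta')+2\Delta$. If $n=b$, then $EL_M(\theta')=\Lambda(\theta')$. If $n>b$, then $b\ge N/(2v)$. For fixed $\theta$ and $\theta'$, the sets in Lemma \ref{lem:L}(b) are intersections of members of nested families, so their VC dimension is bounded by a universal constant. Comparing both empirical distributions with the population gives $E|L_M(\theta')-L_{M_1}(\theta')|\le C/\sqrt b\le C\delta$. As $M$ is independent of $\hat p$, in either case
\begin{equation}\label{eq:u1}
E[Re(\hat\pi^G)]\le E\sum_{\theta'}\hat p(\theta')\Lambda(\theta')+C\delta+2\Delta .
\end{equation}

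\emph{Step 2: the game.} In any block, (\ref{eq:count}) and the bound $|\phi_{ij}|\le64/D_{ij}$ imply
\begin{equation}\label{eq:norms}
\begin{gathered}
\sum_{i,j}|\phi_{ij}|\le Cb,\qquad\sum_{i,j}|\phi_{ij}-\tilde\phi_{ij}|\le C\delta b,\\
\sum_{i,j}\tilde\phi_{ij}^2\le C\log b,\qquad\max_{i,j}|\tilde\phi_{ij}|\le\frac{64}{1\vee\delta b}.
\end{gathered}
\end{equation}
By Assumption \ref{as:data}, the permutation $\tau_h$ is uniform and independent of the labeled market $M_h$. The conditional mean of the $h$th summand of $T(\theta,\theta')$ is therefore $b^{-1}\sum_{ij}\tilde\phi_{ij}c_{ij}$. By (\ref{eq:norms}), this is within $C(\delta+\Delta)$ of $b^{-1}\sum_{ij}\phi_{ij}(c_0)_{ij}$. Lemma \ref{lem:weights} gives $\bar T\ge\bar L-C(\delta+\Delta)$. Using (\ref{eq:game}) at $\theta$, we obtain
\begin{equation}\label{eq:u2}
\sum_{\theta'}\hat p(\theta')\Lambda(\theta')\le\sup_{\theta'}|\bar T(\theta')-T(\theta,\theta')|+\sup_{\theta'}|\Lambda(\theta')-\bar L(\theta')|+C(\delta+\Delta).
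\end{equation}

\emph{Step 3: the first supremum.} Condition on $M_1,\dots,M_H$. In block $h$, let $Z_i=Y_{hi}\tilde\phi_{i\tau_h(i)}$ and $\xi_h(\theta')=\sum_i(Z_i-EZ_i)$. Then $|\xi_h|\le128b$. Given $\tau_h$, the $Z_i$ are independent, and the distribution of $Z_i$ depends only on $\tau_h(i)$. Apply (\ref{eq:cll}) to $F_{ij}=E[e^{\lambda(Z_i-EZ_i)}\mid\tau_h(i)=j]$, and then apply Jensen's inequality. For $|\lambda|\le\delta b/256$ this gives
\[
Ee^{\lambda\xi_h}\le\prod_i\big(Ee^{2\lambda(Z_i-EZ_i)}\big)^{1/2}\le\exp\Big(2\lambda^2\sum_iEZ_i^2\Big)\le\exp\Big(\frac{C\lambda^2\log b}{b}\Big).
\]
Here we used $e^y\le1+y+y^2$ for $|y|\le1$, the bound $EZ_i^2\le b^{-1}\sum_j\tilde\phi_{ij}^2$, and (\ref{eq:norms}). By Lemma \ref{lem:max}, the first supremum has expectation at most $C\delta\log b$.

\emph{Step 4: the second supremum.} Let $\tilde M_1,\dots,\tilde M_H$ be independent copies of the blocks. By Jensen's inequality it suffices to bound $E\sup|\bar\xi|$ for $\xi_h=L_{\tilde M_h}-L_{M_h}$. Exchange each of the $2b$ individuals in $M_h$ with their counterpart in $\tilde M_h$ according to an independent fair coin. This leaves the joint distribution unchanged.

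Condition on the individuals, so that only the coins are random. Flipping all coins changes the sign of $\xi_h$, so its mean is zero. By Lemma \ref{lem:L}(b), $|\xi_h|\le C$ and each coin changes $\xi_h$ by at most $C/b$. The bounded differences inequality gives $Ee^{\lambda\xi_h}\le e^{C\lambda^2/b}$ for all $\lambda$. Lemma \ref{lem:max}, applied to the pooled groups, again gives the bound $C\delta\log b$.

Substituting these bounds into (\ref{eq:u2}) and (\ref{eq:u1}), and minimizing over $\theta$ and $c_0$, completes the proof.
\end{proof}

\subsection{Theorem \ref{thm:linear}}
\begin{proof}
The upper bound is Theorem \ref{thm:upper} with $v=d$, since $v_c\le d$ by Section 5. For the lower bound, suppose without loss of generality that $d=d_x$. Set
\[
k=\lfloor d/2\rfloor,\qquad Q=\Big\lfloor\big(\tfrac n2\wedge\sqrt{N/k}\big)^{1/2}\Big\rfloor,\qquad\epsilon=\tfrac1{16}\sqrt{k/N}.
\]
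When $n\wedge(N/d)$ is large, so is $Q$, and $\log Q\ge C^{-1}\log(n\wedge(N/d))$.

\emph{Step 1: the populations.} Let $G$ be uniform on $\{1,\dots,k\}$, and let $\alpha$ be independent and uniform on the circle $\mathbb R/\mathbb Z$. Let $X$ have $(\cos2\pi\alpha,\sin2\pi\alpha)$ as its $G$th pair of coordinates and zeros elsewhere. Identify $W$ with its first coordinate, which is uniform on $[0,1]$. Draw $\beta_1,\dots,\beta_k$ independently and uniformly from the grid $\{0,1/Q,\dots,(Q-1)/Q\}$.

For every $\beta$, the variable $U=2\operatorname{dist}(\alpha,\beta_G)$ is uniform on $[0,1]$ and independent of $G$. It is an increasing function of $-\cos2\pi(\alpha-\beta_G)$, which is linear in $X$. Extend $U$ to $\mathbb R^d$ as a nondecreasing function of this linear index. Define
\[
c=\frac12-\epsilon\Gamma,\qquad\Gamma(x,w)=\int_{Q^{-2}}^{Q^{-1}}\one\{U(x)\le p,\ w\le p\}\,\frac{dp}{p^2}.
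\]
This cost satisfies (\ref{eq:monge}) for a pair of linear rankings, and $0\le\epsilon\Gamma\le\epsilon Q^2\le1/16$. Moreover,
\[
E[\Gamma^2\mid G]=\int_{Q^{-2}}^{Q^{-1}}\int_{Q^{-2}}^{Q^{-1}}\frac{(p\wedge q)^2}{p^2q^2}\,dp\,dq\le2\log Q .
\]

\emph{Step 2: what the data reveal.} Only observations with $G=g$ are informative about $\beta_g$. Comparing their outcomes with fair coins shows that the mutual information between $\beta_g$ and the training data is at most $(N/k)\cdot4\epsilon^2\cdot2\log Q=(\log Q)/32$. Let $\mathcal E_g$ be the set of grid points whose posterior probability of equaling $\beta_g$ exceeds $1/8$. It has fewer than eight elements. Fano's inequality for lists gives, for large $Q$,
\begin{equation}\label{eq:fano}
\Pr(\beta_g\in\mathcal E_g)\le\frac{(\log Q)/32+\log2}{\log(Q/8)}\le\frac18 .
\end{equation}

\emph{Step 3: regret.} Fix $p\in[Q^{-2},Q^{-1})$ and any policy $\hat\pi$. For job seeker $i$ in the new market, let $a_i$ be the grid point nearest to $\alpha_i$. The event $U_i\le p$ requires $\beta_{G_i}=a_i$. The market is independent of $\beta$ and the training data. Thus, if $a_i\notin\mathcal E_{G_i}$, this event has probability at most $1/8$ given everything the planner observes. Separating the job seekers according to whether $a_i\in\mathcal E_{G_i}$, and using the marginals of $\hat\pi$, we get
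\[
E\,\hat\pi(U\le p,\ W\le p)\le\tfrac18E\nu_n(W\le p)+\Pr(U_1\le p,\ \beta_{G_1}\in\mathcal E_{G_1})\le\frac p4 .
\]
The last inequality uses (\ref{eq:fano}) and the independence of $U_1$ from $G_1$, $\beta$ and the training data.

Sorting by the true rankings gives the same set an expected mass of at least $p/2$, by (\ref{eq:min}) and $np\ge2$. Regret averaged over $\beta$ is therefore at least
\[
\epsilon\int_{Q^{-2}}^{Q^{-1}}\frac p4\,\frac{dp}{p^2}=\frac1{64}\sqrt{\frac kN}\,\log Q.\qedhere
\]
\end{proof}

\subsection{Theorem \ref{thm:tri}}

A \emph{ladder of height $K$} for $\Theta_X$ consists of pairs $\{x_{k,0},x_{k,1}\}$, $k=1,\dots,K$, such that for every $\beta\in\{0,1\}^K$ some ranking in $\Theta_X$ satisfies
\[
x_{1,\beta_1}\prec x_{1,1-\beta_1}\prec x_{2,\beta_2}\prec x_{2,1-\beta_2}\prec\dots\prec x_{K,\beta_K}\prec x_{K,1-\beta_K}.
\]
The next two lemmas apply equally to $\Theta_W$.

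\begin{Lemma}\label{lem:ladder}
If $\Theta_X$ has infinite comparison dimension and $v_t<\infty$, then $\Theta_X$ has ladders of every height.
\end{Lemma}

\begin{proof}
Fix $K$, and take $q$ pairs shattered by the comparisons, with $q$ large. Viewed as edges, they form a forest, because a cycle could be oriented in a way that no ranking realizes. They have at most $2q$ endpoints. Cut each ranking of the endpoints into $6K$ consecutive cells of size at most $\lceil q/(3K)\rceil$. The resulting ordered partition is determined by $6K$ lower sets. By Sauer's lemma, at most $(2q+1)^{6Kv_t}$ ordered partitions arise.

Some partition is therefore shared by rankings that orient the $q$ pairs in at least $2^q(2q+1)^{-6Kv_t}$ ways. For large $q$ this exceeds $2^{0.92q}\ge\sum_{i\le q/3}\binom qi$. By Sauer's lemma again, these rankings shatter more than $q/3$ of the pairs. Each such pair lies within a cell, since the order of the cells is fixed. By the forest property, each cell contains fewer than $q/(3K)$ pairs. So at least $K$ cells contain one of the shattered pairs. One pair from each of $K$ such cells gives a ladder.
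\end{proof}

\begin{Lemma}\label{lem:assouad}
Suppose that $\Theta_X$ has a ladder of height $K\le N^{1/3}$, that $\cW$ is infinite, and that $n\ge8K^2$. Then $R_{N,n}(\Theta)\ge\sqrt{K/N}/64$.
\end{Lemma}

\begin{proof}
Let $\mu$ be uniform on the ladder. Fix a ranking in $\Theta_W$, and let $\nu$ be uniform on points $w_1\prec\dots\prec w_{2K}$. Let $B_k$ be the lower set ending at $w_{2k-1}$. For each $\beta$, choose a ranking that realizes it and take its lower set ending at $x_{k,\beta_k}$. On the ladder this set depends only on $k$ and $\beta_k$, so we denote it by $A_k^{\beta_k}$. Both sets have measure $p_k=(2k-1)/(2K)$. With $\epsilon=\frac14\sqrt{K/N}\le1/(4K)$, put
\[
c_\beta(x,w)=\frac12-\epsilon\sum_{k=1}^K\one\{x\in A_k^{\beta_k},\ w\in B_k\}.
\]
This cost belongs to the model and takes values in $[1/4,1/2]$. The regret of a policy is $\epsilon\sum_kr_k(\beta_k)$, where
\[
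r_k(a)=\mu_n(A_k^a)\wedge\nu_n(B_k)-\hat\pi(A_k^a\times B_k)\ge0 .
\]
Every matching satisfies $\hat\pi(A_k^0\times B_k)+\hat\pi(A_k^1\times B_k)\le\nu_n(B_k)+\mu_n(A_k^0\cap A_k^1)$. Average over the market with the training data held fixed. By (\ref{eq:min}),
\[
E[r_k(0)+r_k(1)\mid\text{data}]\ge2p_k-\frac1{\sqrt{2n}}-p_k-\Big(p_k-\frac1{2K}\Big)\ge\frac1{4K}.
\]

If $\beta$ and $\beta'$ differ only in coordinate $k$, their costs differ by at most $\epsilon$, on a set of probability at most $1/K$. The divergence between the distributions of the training data is at most $(16/3)N\epsilon^2/K=1/3$, so their total variation distance is below $1/2$. It follows that $E_\beta r_k(\beta_k)+E_{\beta'}r_k(\beta'_k)\ge1/(8K)$. Averaging over $\beta$ and summing over $k$ gives regret at least $\epsilon/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tri}]
\emph{Case (i).} Two distinct rankings of one side disagree on some pair. This pair is a ladder of height one, so $v_c\ge1$ and Lemma \ref{lem:assouad} gives the lower bound. The upper bound follows from Theorem \ref{thm:upper} if $N\ge2v_c$, and is trivial otherwise.

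\emph{Case (ii), lower bound.} Apply Lemmas \ref{lem:ladder} and \ref{lem:assouad} to a side with infinite comparison dimension, with $K=\lfloor N^{1/3}\rfloor\ge N^{1/3}/2$.

\emph{Case (ii), upper bound.} Fix an integer $K\ge1$ and a reference ranking of each side. Coarsen a ranking by cutting it at up to $2K$ of its lower sets, keeping the order of the resulting cells, and ordering each cell by the reference ranking. Let $\Theta^K$ consist of all pairs of coarsened rankings from $\Theta$. If the coarsened rankings of one side shatter $q\ge v_t$ pairs, Sauer's lemma gives $2^q\le(2eq/v_t)^{2Kv_t}$. The comparison dimension of $\Theta^K$ is thus at most
\begin{equation}\label{eq:coarse}
v=Cv_tK\log(eK).
\end{equation}

We next approximate a cost $c\in\cC_\theta$ with values in $[0,1]$. Let $\omega(x,x')\le2$ be the supremum minus the infimum of $w\mapsto c(x,w)-c(x',w)$. For $x\prec x'$ this function is nondecreasing in $w$. Hence $\omega(x,x'')=\omega(x,x')+\omega(x',x'')$ whenever $x\prec x'\prec x''$. It follows that $\omega(x,x')=|F(x)-F(x')|$ for a nondecreasing function $F$ whose range has diameter at most $2$.

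The level sets of $\lfloor KF\rfloor$ form at most $2K+1$ consecutive cells, and $\omega\le1/K$ within each cell. Let $\bar x$ be a fixed representative of the cell containing $x$, and define $\bar w$ in the same way. Fix $(x_0,w_0)$ and put
\[
c_0(x,w)=c(\bar x,\bar w)+[c(x,w_0)-c(\bar x,w_0)]+[c(x_0,w)-c(x_0,\bar w)].
\]
This function satisfies (\ref{eq:monge}) for a member of $\Theta^K$. Furthermore,
\begin{align*}
(c-c_0)(x,w)={}&[c(x,w)-c(\bar x,w)-c(x,w_0)+c(\bar x,w_0)]\\
&+[c(\bar x,w)-c(\bar x,\bar w)-c(x_0,w)+c(x_0,\bar w)],
\end{align*}
and each bracket is at most $1/K$ in absolute value.

We may assume that $(v_t/N)^{1/3}\log N$ is below a small universal constant, since otherwise the claim is trivial. Take $K=\lceil(N/v_t)^{1/3}/\log N\rceil$. Then (\ref{eq:coarse}) gives $v/N\le C(v_t/N)^{2/3}\le1/2$. Theorem \ref{thm:upper} for $\Theta^K$ bounds regret by
\[
C\sqrt{v/N}\,\log N+C/K\le C(v_t/N)^{1/3}\log N.
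\]

\emph{Case (iii).} Suppose without loss of generality that the lower sets of $\Theta_X$ shatter $q$ points for every $q$. Let $\mu$ be uniform on such points, and let $A$ be a lower set whose intersection with them is a uniformly random subset. Let $\nu$ be uniform on two points, and let $B$ be a lower set containing exactly one of them. Take $c=1-\one_{A\times B}$.

As $q\to\infty$, with probability tending to one, no job seeker in the new market shares their characteristics with a training observation. On that event, each belongs to $A$ with probability $1/2$ given everything the planner observes. Thus $E\hat\pi(A\times B)\le1/4+o(1)$, uniformly over policies. By (\ref{eq:min}) and $n\ge8$, the optimal matching gives $A\times B$ an expected mass of at least $3/8$. Letting $q\to\infty$ yields $R_{N,n}(\Theta)\ge1/8$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Athey and Wager(2021)]{aw} Athey, S. and S. Wager (2021): ``Policy Learning with Observational Data,'' \emph{Econometrica}, 89, 133--161.

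\bibitem[Becker(1973)]{becker} Becker, G. S. (1973): ``A Theory of Marriage: Part I,'' \emph{Journal of Political Economy}, 81, 813--846.

\bibitem[Bhattacharya(2009)]{bhattacharya} Bhattacharya, D. (2009): ``Inferring Optimal Peer Assignment from Experimental Data,'' \emph{Journal of the American Statistical Association}, 104, 486--500.

\bibitem[Carlen et al.(2006)]{cll} Carlen, E., E. H. Lieb and M. Loss (2006): ``An Inequality of Hadamard Type for Permanents,'' \emph{Methods and Applications of Analysis}, 13, 1--18.

\bibitem[Chen and You(2026)]{chenyou} Chen, Z. and Z. You (2026): ``Policy Learning with Network-Shaping Assignments,'' arXiv:2610.29221.

\bibitem[Cl\'emen\c{c}on et al.(2008)]{clv} Cl\'emen\c{c}on, S., G. Lugosi and N. Vayatis (2008): ``Ranking and Empirical Minimization of U-Statistics,'' \emph{Annals of Statistics}, 36, 844--874.

\bibitem[Donoho(1994)]{donoho} Donoho, D. L. (1994): ``Statistical Estimation and Optimal Recovery,'' \emph{Annals of Statistics}, 22, 238--270.

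\bibitem[Dud\'ik et al.(2015)]{dudik} Dud\'ik, M., K. Hofmann, R. E. Schapire, A. Slivkins and M. Zoghi (2015): ``Contextual Dueling Bandits,'' \emph{Conference on Learning Theory}; arXiv:1502.06362.

\bibitem[Fishburn(1984)]{fishburn} Fishburn, P. C. (1984): ``Probabilistic Social Choice Based on Simple Voting Comparisons,'' \emph{Review of Economic Studies}, 51, 683--692.

\bibitem[Goldenshluger et al.(2015)]{gjn} Goldenshluger, A., A. Juditsky and A. Nemirovski (2015): ``Hypothesis Testing by Convex Optimization,'' \emph{Electronic Journal of Statistics}, 9, 1645--1712.

\bibitem[Graham et al.(2014)]{gir} Graham, B. S., G. W. Imbens and G. Ridder (2014): ``Complementarity and Aggregate Implications of Assortative Matching: A Nonparametric Analysis,'' \emph{Quantitative Economics}, 5, 29--66.

\bibitem[Haussler(1995)]{haussler} Haussler, D. (1995): ``Sphere Packing Numbers for Subsets of the Boolean $n$-Cube with Bounded Vapnik--Chervonenkis Dimension,'' \emph{Journal of Combinatorial Theory, Series A}, 69, 217--232.

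\bibitem[Hazard and Kitagawa(2025)]{hk} Hazard, Y. and T. Kitagawa (2025): ``Who With Whom? Learning Optimal Matching Policies,'' arXiv:2507.13567.

\bibitem[H\"utter et al.(2020)]{hmrr} H\"utter, J.-C., C. Mao, P. Rigollet and E. Robeva (2020): ``Estimation of Monge Matrices,'' \emph{Bernoulli}, 26; arXiv:1904.03136.

\bibitem[Kitagawa and Tetenov(2018)]{kt} Kitagawa, T. and A. Tetenov (2018): ``Who Should Be Treated? Empirical Welfare Maximization Methods for Treatment Choice,'' \emph{Econometrica}, 86, 591--616.

\bibitem[Luo and Yang(2026)]{luoyang} Luo, L. and J. Yang (2026): ``From Cone Geometry to Monge Structure: Local Defects and Global Regret in High-Dimensional Optimal Transport,'' arXiv:2606.04695.

\bibitem[Manski(2004)]{manski} Manski, C. F. (2004): ``Statistical Treatment Rules for Heterogeneous Populations,'' \emph{Econometrica}, 72, 1221--1246.

\bibitem[Opocher(2026)]{opocher} Opocher, G. (2026): ``Producing Policy Recommendations: from Statistical Decision Theory to Empirical Practice,'' arXiv:2607.29281.

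\bibitem[Tang et al.(2026)]{tang} Tang, Z., W. Chen and K. Xu (2026): ``Match Made with Matrix Completion: Efficient Learning under Matching Interference,'' arXiv:2601.06982.

\bibitem[Tchen(1980)]{tchen} Tchen, A. H. (1980): ``Inequalities for Distributions with Given Marginals,'' \emph{Annals of Probability}, 8, 814--827.

\bibitem[van der Vaart and Wellner(1996)]{vw} van der Vaart, A. W. and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.

\end{thebibliography}

\end{document}
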